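\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathrm{K}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\RRP}{RowRP}
\DeclareMathOperator{\CRP}{ColRP}
\DeclareMathOperator{\RS}{RowSupp}
\DeclareMathOperator{\CS}{ColSupp}
\newenvironment{smatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

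\title{A Short Proof of the Pivoting Theorem\\ for the Rank Profile Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank profile matrix of a matrix over a field encodes the ranks of all its
leading sub-matrices. Dumas, Pernet and Sultan proved that it exists, and gave
conditions under which a PLUQ decomposition reveals it, or reveals the row or
column rank profile. We give a short proof of this pivoting theorem. One rank
identity for the Schur complement settles the case of the row rank profile, and
the case of the rank profile matrix follows by truncation and transposition.
Parts of the theorem require that the permutations of a partial elimination do
not move rows or columns out of the leading block being eliminated. This
assumption is implicit in the original; we state it, and show by an example that
the printed statement fails without it. The proof is self-contained and includes
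the existence and uniqueness of the rank profile matrix.
\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian elimination computes more than the rank of a matrix. If the pivots are
chosen with care, their positions show where the rank increases as rows and
columns are added.

The \emph{row rank profile} $\RRP(A)$ of a matrix $A$ is the set of indices $i$
such that row $i$ is not a linear combination of the rows above it. Equivalently,
it indexes the lexicographically first basis among the rows. The \emph{column
rank profile} is $\CRP(A)=\RRP(A^T)$. We write $\RS(A)$ and $\CS(A)$ for the sets
of indices of the nonzero rows and of the nonzero columns of $A$.

\paragraph{Rank profiles and pivoting.}
Following their algorithm for computing both profiles at once \citep{DPS13},
\citet{DPS15,DPS17} collected the rank profiles of all leading sub-matrices of $A$
in a single $\{0,1\}$-matrix, the \emph{rank profile matrix} $\RPM{A}$. Their
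theory rests on two statements. Theorem~3 of \citet{DPS17} says that $\RPM{A}$
exists and is unique. Theorem~20, which we call the \emph{pivoting theorem}, is
the main one: their iterative and recursive algorithms are all analyzed through
it. It considers the elimination of a leading block, followed by that of the
Schur complement. If both reveal their rank profile information, and the
permutations are suitably monotone, then so does the combined elimination.

Short proofs of the first statement are known. It is a form of the Bruhat
decomposition, and it underlies the theory of matrix Schubert varieties
\citep[Ch.~15]{MS05} and the pairing uniqueness lemma of persistent homology
\citep{CEM06}. \citet[Lemma~1]{Oku26} gives a recent proof by triangular row and
column operations.

The only proof of the pivoting theorem that we know is the one given by
\citet[Theorem~2]{DPS15} and again by \citet{DPS17}. It writes $A=B+S$, where $B$
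is the eliminated part and $S$ is the Schur complement, placed at its original
positions. A block computation shows that $S$ vanishes on the leading block. Two
further arguments, on the dependencies and supports of the rows and columns of
$B$ and $S$, then split $\RRP(A)$ and $\RPM{A}$ into contributions of $B$ and $S$.
A related criterion of \citet{DKLP20}, in terms of triangular factors, is
discussed in Section~\ref{sec:leu}.

\paragraph{Contribution and relation to earlier work.}
We reach the same splittings by a shorter route, over an arbitrary field. It uses
no induction, no triangularity and no auxiliary matrix $B$.
\begin{enumerate}
\item The rank formula of \citet{Gut46}, applied to the sub-matrices that contain
  the pivots, gives both the vanishing of $S$ on the leading block and the
  splitting of $\RRP(A)$.
\item The splitting of $\RPM{A}$ then needs no new argument. Every leading
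  sub-matrix contains all the columns of the leading block, or contains all its
  rows, or lies inside it. The first two cases are the splitting of the row and
  column rank profiles of a truncated matrix. In the third, $S$ is zero.
\item The permutations enter only at the end, to put the nonzero rows and columns
  of the Schur complement in order. As a by-product, the three implications of
  the theorem about rank profiles become equivalences.
\end{enumerate}
The second point is the main simplification. The splitting of $\RRP(A)$ is an
instance of a familiar fact on matroids: contracting part of the greedy basis
leaves the rest as the greedy basis. A one-pivot analogue of the splitting of
$\RPM{A}$, for boundary matrices, is the cancellation of a shallow pair of
\citet{ELMS23}. Our proof of existence is the classical argument on the relative
position of two flags \citep[see][Ch.~10]{Ful97}, written in terms of rank
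profiles; we claim no novelty for it.

The statement of the pivoting theorem has to be amended at one point. Its claim
on the zero block of the Schur complement, and one alternative in each of its two
monotonicity conditions, require that the rows or columns of the leading block be
permuted only among themselves. This holds automatically in the situation that
the authors describe, where the permutations come from the elimination of that
block. Without it the printed statement is false (Remark~\ref{rem:confined}). We
assume it at these places only.

\paragraph{Organization of the article.}
Section~\ref{sec:rpm} constructs the rank profile matrix.
Section~\ref{sec:pluq} proves the pivoting theorem. Section~\ref{sec:algo}
applies it to the usual pivoting strategies, and Section~\ref{sec:leu} compares
our argument with the approach by triangular factors.

\paragraph{Notations.}
Except in Section~\ref{sec:ring}, matrices have entries in a field $\K$, and $A$
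is $m\times n$. We set $[i]=\{1,\dots,i\}$. The sub-matrix of $A$ on the rows $X$
and the columns $Y$ is $A_{X,Y}$, and $*$ stands for all indices. The ranks of the
leading sub-matrices are $\rho_A(i,j)=\rank A_{[i],[j]}$, with value $0$ if $i=0$
or $j=0$. Disjoint union is written $\sqcup$.

\section{The rank profile matrix}\label{sec:rpm}

\subsection{Construction over a field}

For every $i$ and every set $Y$ of columns,
\begin{align}
  \rank A_{[i],*}&=|\RRP(A)\cap[i]|,\label{eq:count}\\
  \RRP(A_{[i],Y})&\subseteq\RRP(A).\label{eq:mono}
\end{align}
Indeed, the rows indexed by $\RRP(A)\cap[i]$ are a basis of the span of the first
$i$ rows, and a linear relation between rows survives the deletion of columns.

\begin{defn}
A \emph{sub-permutation matrix} is a $\{0,1\}$-matrix with at most one $1$ in each
row and in each column.
\end{defn}

If $R$ is such a matrix, $\rho_R(i,j)$ counts the ones in $R_{[i],[j]}$. Hence
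\begin{equation}\label{eq:diff}
  R_{i,j}=\rho_R(i,j)-\rho_R(i-1,j)-\rho_R(i,j-1)+\rho_R(i-1,j-1).
\end{equation}

\begin{thm}[{\citealp[Theorem~3]{DPS17}}]\label{thm:exists}
For every $A\in\K^{m\times n}$, exactly one $m\times n$ sub-permutation matrix
$\RPM{A}$ satisfies $\rho_{\RPM{A}}=\rho_A$. Its row support is $\RRP(A)$ and its
column support is $\CRP(A)$.
\end{thm}

\begin{proof}
Uniqueness follows from~\eqref{eq:diff}. Let $C_j=\RRP(A_{*,[j]})$ and
$C_0=\emptyset$. By~\eqref{eq:mono}, $C_{j-1}\subseteq C_j$, and the two sets
differ by at most one element, since a column adds at most one to the rank. Put a
$1$ at $(i,j)$ when $i\in C_j\setminus C_{j-1}$, and $0$ elsewhere. This is a
sub-permutation matrix with row support $C_n=\RRP(A)$. Its leading $i\times j$
block contains $|C_j\cap[i]|$ ones, and this number is $\rho_A(i,j)$
by~\eqref{eq:count}. Finally $\RPM{A^T}=\RPM{A}^T$ by uniqueness, which gives the
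column support.
\end{proof}

\begin{rem}\label{rem:zero}
Inserting a zero row or column at the same place in $A$ and in $\RPM{A}$ preserves
the equality of their leading ranks. So the map $A\mapsto\RPM{A}$ commutes with
the insertion of zero rows and columns.
\end{rem}

\subsection{Extension to two classes of rings}\label{sec:ring}

We recall, for completeness, how Theorem~\ref{thm:exists} passes to rings. The
reduction is that of \citet[Corollaries~8 and~11]{DPS17} for principal ideal
domains and finite chain rings, and it is not used later. The \emph{McCoy rank} of
a matrix over a commutative ring is the largest $t$ for which the ideal of its
$t\times t$ minors has zero annihilator.

\begin{cor}
Over an integral domain, or a finite commutative local ring, every matrix has the
same leading McCoy ranks as exactly one sub-permutation matrix.
\end{cor}

\begin{proof}
In a domain, an ideal has zero annihilator if and only if it is nonzero. In a
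finite local ring, the maximal ideal $\mathfrak m$ is nilpotent, and its last
nonzero power annihilates every proper ideal. So an ideal has zero annihilator if
and only if it is not contained in $\mathfrak m$. The McCoy rank is thus the rank
over the field of fractions, or over the residue field. Apply
Theorem~\ref{thm:exists} over that field.
\end{proof}

\section{Which eliminations reveal the rank profile matrix?}\label{sec:pluq}

\subsection{Ingredients of a partial elimination}

In a \emph{PLUQ decomposition} $A=PLUQ$ of a matrix of rank $r$, the matrices $P$
and $Q$ are permutations, $L$ is $m\times r$ lower triangular and $U$ is
$r\times n$ upper triangular, both with nonzero diagonal entries. The
\emph{pivoting matrix} $\Pi_{P,Q}=P\Diag(I_r,0)Q$ marks the positions of the
pivots in $A$. The decomposition \emph{reveals} the row rank profile if
$\RS(\Pi_{P,Q})=\RRP(A)$, the column rank profile if $\CS(\Pi_{P,Q})=\CRP(A)$, and
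the rank profile matrix if $\Pi_{P,Q}=\RPM{A}$.

An elimination stopped after $k$ pivots gives a partial decomposition
\begin{equation}\label{eq:partial}
  A=P_1\begin{bmatrix}L_1&0\\M_1&I_{m-k}\end{bmatrix}
       \begin{bmatrix}U_1&V_1\\0&H\end{bmatrix}Q_1,
\end{equation}
where $P_1,Q_1$ are permutations and $L_1,U_1$ are invertible $k\times k$
triangular matrices. For the rest of this section we fix such a decomposition, and
a leading sub-matrix $A_1=A_{[\ell],[p]}$ with $\ell,p\geq k$.

Let $\alpha_1,\dots,\alpha_m$ be the row indices of $A$ in the order in which they
appear in $P_1^TA$, and $\beta_1,\dots,\beta_n$ its column indices in the order of
$AQ_1^T$. The pivots are the ones of $\Pi_1=P_1\Diag(I_k,0)Q_1$. They occupy the
rows $\I=\{\alpha_1,\dots,\alpha_k\}$ and the columns
$\J=\{\beta_1,\dots,\beta_k\}$. For an $(m-k)\times(n-k)$ matrix $Z$, set
\[
  \widehat Z=P_1\Diag(0_{k\times k},Z)\,Q_1 .
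\]
This matrix has the entry $Z_{s,t}$ at position $(\alpha_{k+s},\beta_{k+t})$, and
is zero on the rows $\I$ and on the columns $\J$. We write $S=\widehat H$ for the
Schur complement at its original positions. When compared with $\Pi_1$, the matrix
$\RPM{A_1}$ is padded with zeros to size $m\times n$.

\subsection{How the rank profiles split}

We start from Guttman's formula.

\begin{lem}\label{lem:guttman}
For all sets $X$ of rows and $Y$ of columns,
$\rank A_{X\cup\I,\,Y\cup\J}=k+\rank S_{X,Y}$.
\end{lem}

\begin{proof}
By~\eqref{eq:partial}, this sub-matrix of $A$ is, up to permutations,
$\begin{smatrix}L_1&0\\M'&I\end{smatrix}\begin{smatrix}U_1&V'\\0&H'\end{smatrix}$.
Here $M'$ and $V'$ are sub-matrices of $M_1$ and $V_1$, and $H'$ is $S_{X,Y}$
without its zero rows in $\I$ and zero columns in $\J$. The left factor and $U_1$
are invertible.
\end{proof}

The lemma is symmetric in rows and columns, and the next proof uses nothing else
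about $S$.

\begin{prop}\label{prop:split}
\leavevmode
\begin{enumerate}[label=\textup{(\Alph*)}]
\item If $\I\subseteq[\ell]$, $\J\subseteq[p]$ and $\rank A_1=k$, then
  $S_{[\ell],[p]}=0$.
\item If $\I\subseteq\RRP(A)$, then $\RRP(A)=\I\sqcup\RRP(S)$. The same holds for
  columns.
\item If $\Pi_1=\RPM{A_1}$, then $\RPM{A}=\Pi_1+\RPM{S}$.
\end{enumerate}
\end{prop}

\begin{proof}
(A) Take $X=[\ell]$ and $Y=[p]$ in Lemma~\ref{lem:guttman}.

(B) Let $Y\supseteq\J$ be a set of columns with $\I\subseteq\RRP(A_{*,Y})$. Append
to $A_{[i],Y}$, from top to bottom, the rows of $A_{*,Y}$ indexed by
$\I\setminus[i]$. Each is independent of all the rows above it, so the rank grows
by $k-|\I\cap[i]|$. By Lemma~\ref{lem:guttman}, it ends at $k+\rank S_{[i],Y}$.
Therefore
\begin{equation}\label{eq:key}
  \rank A_{[i],Y}=|\I\cap[i]|+\rank S_{[i],Y}\qquad\text{for all } i.
\end{equation}
For $Y=[n]$ this is the claim, by~\eqref{eq:count}.

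(C) By Theorem~\ref{thm:exists}, $\I=\RRP(A_1)$ and $\J=\CRP(A_1)$, so the
hypotheses of~(A) hold. By~\eqref{eq:diff}, it suffices to show that
\[
  \rho_A(i,j)=\rho_{\Pi_1}(i,j)+\rho_S(i,j)\qquad\text{for all } i,j.
\]
If $j\geq p$, then $\J\subseteq[j]$, and $\I\subseteq\RRP(A_{*,[j]})$
by~\eqref{eq:mono}; the equality is~\eqref{eq:key} for $Y=[j]$. The case
$i\geq\ell$ is symmetric. If $i<\ell$ and $j<p$, then $\rho_S(i,j)=0$ by~(A), and
$\rho_A(i,j)=\rho_{\Pi_1}(i,j)$ by hypothesis.
\end{proof}

\subsection{The pivoting theorem}

It remains to pass from $S$ to the matrix $H$, on which the elimination continues.

\begin{defn}
The permutation $P_1^T$ is \emph{$t$-monotonically increasing} if
$\alpha_{t+1}<\dots<\alpha_m$. It is \emph{confined} if
$\{\alpha_1,\dots,\alpha_\ell\}=[\ell]$. The same terms apply to $Q_1^T$, with
$\beta,n,p$ in place of $\alpha,m,\ell$.
\end{defn}

Permutations that come from an elimination of $A_1$ have the form
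$P_1=\Diag(P',I_{m-\ell})$ and $Q_1=\Diag(Q',I_{n-p})$, and are always confined.

\begin{thm}[{after \citealp[Theorem~20]{DPS17}}]\label{thm:main}
Complete~\eqref{eq:partial} with a PLUQ decomposition $H=P_2L_2U_2Q_2$, of
pivoting matrix $\Pi_2$. This gives a PLUQ decomposition of $A$ with permutations
$P=P_1\Diag(I_k,P_2)$ and $Q=\Diag(I_k,Q_2)Q_1$. Label the following conditions:
\[
\begin{array}{rl@{\qquad\quad}rl}
\textup{(i)}&\RRP(A_1)=\RS(\Pi_1),&\textup{(iv)}&\RRP(H)=\RS(\Pi_2),\\
\textup{(ii)}&\CRP(A_1)=\CS(\Pi_1),&\textup{(v)}&\CRP(H)=\CS(\Pi_2),\\
\textup{(iii)}&\RPM{A_1}=\Pi_1,&\textup{(vi)}&\RPM{H}=\Pi_2,
\end{array}
\]
\begin{enumerate}[label=\textup{(\roman*)},start=7,leftmargin=3.5em]
\item either $P_1^T$ is $k$-monotonically increasing, or $p=n$ and $P_1^T$ is
  confined and $\ell$-monotonically increasing;
\item either $Q_1^T$ is $k$-monotonically increasing, or $\ell=m$ and $Q_1^T$ is
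  confined and $p$-monotonically increasing.
\end{enumerate}
Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $P_1^T$ and $Q_1^T$ are confined, each of \textup{(i)}, \textup{(ii)},
  \textup{(iii)} implies that the leading $(\ell-k)\times(p-k)$ block of $H$ is
  zero;
\item under \textup{(i)} and \textup{(vii)}, $\RRP(A)=\RS(\Pi_{P,Q})$ if and only
  if \textup{(iv)} holds;
\item under \textup{(ii)} and \textup{(viii)}, $\CRP(A)=\CS(\Pi_{P,Q})$ if and
  only if \textup{(v)} holds;
\item under \textup{(iii)}, \textup{(vii)} and \textup{(viii)},
  $\RPM{A}=\Pi_{P,Q}$ if and only if \textup{(vi)} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Each of (i), (ii), (iii) gives $\rank A_1=k$, and (iii) implies (i) and (ii). By
the definition of $P$ and $Q$,
\begin{equation}\label{eq:pi}
  \Pi_{P,Q}=P_1\Diag(I_k,\Pi_2)\,Q_1=\Pi_1+\widehat{\Pi_2}.
\end{equation}

(a) By confinement, the pivots lie in $A_1$, and the entries of the block are
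entries of $S_{[\ell],[p]}$. They vanish by Proposition~\ref{prop:split}(A).

(b) The nonzero rows of $H$ keep their order in $S$. This is clear in the first
alternative of~(vii). In the second, the first $\ell$ rows of $S$ vanish by
Proposition~\ref{prop:split}(A); the others are the rows
$\alpha_{\ell+1}<\dots<\alpha_m$. A row rank profile ignores zero rows, zero
columns and the order of the columns, so $\RRP(S)=\RS(\widehat{\RPM{H}})$.
By~(i) and~\eqref{eq:mono}, Proposition~\ref{prop:split}(B) applies and gives
\[
  \RRP(A)=\I\sqcup\RS(\widehat{\RPM{H}}).
\]
By~\eqref{eq:pi}, this equals $\RS(\Pi_{P,Q})$ exactly when
$\RS(\RPM{H})=\RS(\Pi_2)$, which is~(iv).

(c) Exchange rows and columns in (b).

(d) As in (b) and (c), the nonzero rows and columns of $H$ keep their order in
$S$. Hence $\RPM{S}=\widehat{\RPM{H}}$ by Remark~\ref{rem:zero}, and
$\RPM{A}=\Pi_1+\widehat{\RPM{H}}$ by Proposition~\ref{prop:split}(C). Compare
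with~\eqref{eq:pi}.
\end{proof}

\begin{rem}\label{rem:confined}
The original statement has the ``if'' directions of (b)--(d), and does not mention
confinement in (a), (vii) or (viii). Confinement cannot simply be dropped. Over
any field, take $k=1$, $\ell=p=n=2$ and
\[
  A=\begin{bmatrix}1&0\\0&0\\0&1\\0&1\end{bmatrix},\qquad
  \alpha=(1,4,2,3),\qquad \beta=(1,2),\qquad\text{so that}\quad
  H=\begin{bmatrix}1\\0\\1\end{bmatrix}.
\]
Choose the first entry of $H$ as the second pivot. Then (i)--(vi) and (viii) hold,
and $P_1^T$ is $\ell$-monotonically increasing, with $p=n$. But $H_{1,1}\neq0$, and
the pivots are at $(1,1)$ and $(4,2)$, whereas $\RPM{A}$ has its ones at $(1,1)$
and $(3,2)$. So (a), (b) and (d) fail without confinement, and the transposed
example does the same for~(c).
\end{rem}

\section{Consequences for elimination algorithms}\label{sec:algo}

In a recursive step that first eliminates a leading slab or tile $A_1$, the
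permutations are confined, so the amendment imposes no restriction. We check that
it imposes none on the iterative strategies of \citet[Table~2]{DPS17} either.

At each step, an iterative algorithm selects a nonzero entry $(a,b)$ of the
current matrix and moves it to $(1,1)$. Row $a$ is moved by a \emph{transposition},
which exchanges it with row $1$, or by a \emph{rotation}, which keeps the other
rows in order. The same choice is available for column $b$.

\begin{cor}
Suppose that one of the following rules is used at every step.
\begin{enumerate}
\item \emph{Row order:} $a$ is the first nonzero row. With row transpositions or
  rotations, and any column permutations, the row rank profile is revealed.
\item \emph{Lexicographic order:} moreover, $b$ is the first nonzero position in
  row $a$. With row transpositions or rotations, and column rotations, the rank
  profile matrix is revealed.
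\item \emph{Product order:} $(a,b)$ is the only nonzero entry of the leading
  $a\times b$ block. Row rotations reveal the row rank profile, column rotations
  reveal the column rank profile, and both together reveal the rank profile
  matrix.
\end{enumerate}
The first two statements also hold with rows and columns exchanged.
\end{cor}

\begin{proof}
Argue by induction on the rank, using Theorem~\ref{thm:main} with $k=1$ and
$\ell=a$. Take $p=n$ for the first two rules and $p=b$ for the third. The first
rule gives~(i), and the other two give~(iii). A rotation is $1$-monotonically
increasing. The transposition of rows $1$ and $a$ is confined and
$a$-monotonically increasing, so it satisfies~(vii) when $p=n$. The induction
hypothesis supplies (iv), (v) or (vi).
\end{proof}

\section{Relation with the LEU decomposition}\label{sec:leu}

Another way to identify $\RPM{A}$ is to write $A=\overline L\,E\,\overline U$,
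with $E$ a sub-permutation matrix and $\overline L,\overline U$ invertible lower
and upper triangular. These factors preserve leading ranks, so $E=\RPM{A}$. In
this way, \citet[Lemma~2]{DKLP20} show that $A=PLUQ$ reveals $\RPM{A}$ whenever
$P\begin{bmatrix}L&0\end{bmatrix}P^T$ is lower triangular and
$Q^T\begin{smatrix}U\\0\end{smatrix}Q$ is upper triangular.

To derive Theorem~\ref{thm:main}(d) directly from this criterion, one would apply
its converse to $A_1$ and to $H$. The converse is stated in that lemma and in
\citet[Section~6.1]{DPS17}, but it needs a restriction on the order in which the
pivots are taken. Over $\mathbb{Q}$, with
$P=Q=\begin{smatrix}0&1\\1&0\end{smatrix}$, the decomposition
\[
  A=\begin{bmatrix}1&1\\1&2\end{bmatrix}
   =P\begin{bmatrix}1&0\\1/2&1\end{bmatrix}
     \begin{bmatrix}2&1\\0&1/2\end{bmatrix}Q
\]
has $\Pi_{P,Q}=I_2=\RPM{A}$, and yet
$PLP^T=\begin{smatrix}1&1/2\\0&1\end{smatrix}$ is not lower triangular.
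Proposition~\ref{prop:split} involves only the positions of the pivots, so it
applies in whatever order they were taken.

\end{document}
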